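\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{\textbf{Theorem}}

\begin{document}

\title{A One-Time-Pad Proof of the Secrecy of the AAA Method for Markov Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AAA method takes the XOR of shared packets as a secret key. A theorem of Hua states that this key becomes perfectly secret even when the packets form a Markov chain. This paper gives a short proof: the chain occasionally forgets its past, and a missed bit lying between two consecutive such steps is a one-time pad. The proof assumes that a series in the miss and transition probabilities diverges, as it does whenever Hua's hypotheses hold uniformly in time. Some such assumption is unavoidable, since the literal statement fails when these probabilities degenerate too quickly. A separate calculation gives a necessary and sufficient condition for arbitrary parameters of the model.
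\end{abstract}

\begin{IEEEkeywords}
Secret-key generation, equivocation, Markov chain, one-time pad.
\end{IEEEkeywords}

\section{Introduction}
In the accumulative, adaptable and additive (AAA) method \cite{Hua1}, users take $L$ bits $X_{1,i},\cdots,X_{L,i}$ from the $i$th packet they share. Their key after $n$ packets is $\mathcal{K}_n\doteq(K_{1,n},\cdots,K_{L,n})$, where
\begin{equation}
 K_{l,n}\doteq X_{l,1}\oplus\cdots\oplus X_{l,n}.
\end{equation}
Its secrecy comes from the packets that an eavesdropper (Eve) fails to receive, as in the earlier schemes \cite{Xiao}, \cite{ARQ}. Independent packets, and up to three Markov packets, were treated in \cite{Hua1}. The closest work to this one is \cite{Hua2}. Its Theorem~1 states that the equivocation of the key tends to $L$ for Markov packets, if all transition probabilities and all miss probabilities are positive.

Section~\ref{sec:secrecy} proves this theorem, with positivity made quantitative by the divergence condition \eqref{eq:cond}, and obtains a convergence rate from the same argument. Two counterexamples then show that positivity alone is not enough, and an exact criterion covers the parameters outside \eqref{eq:cond}. Section~\ref{sec:comparison} compares the proof with that of \cite{Hua2}.

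The proof combines two classical ideas. One is the one-time pad \cite{Shannon}, already used for independent packets in \cite{Hua1}. The other is Doeblin's splitting of a Markov transition into an independent draw and a remainder; see \cite{Doeblin}. For symmetric binary chains, this splitting is the random-cluster representation familiar from broadcasting on trees, e.g., \cite{EKPS}. Both ideas are derived below where they are used.

\section{Secrecy of the AAA Key}\label{sec:secrecy}
The model is that of \cite{Hua2}, with its independence assumptions made explicit. Call $X_{l,1},X_{l,2},\cdots$ the $l$th \emph{row}. The rows are independent Markov chains, each starting from a fair bit. Step $i$ of row $l$ sets $X_{l,i+1}=X_{l,i}$ with probability $\alpha_{l,i}$, and complements the bit otherwise. Eve misses packet $i$ with probability $\mu_i$, independently of the data and of the other misses. Her observation $\mathcal{E}^n$ consists of the indices and contents of the packets she intercepts among the first $n$. The equivocation of the key is
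\begin{equation}
 \epsilon_n^{(L)}\doteq\mathbb{H}(\mathcal{K}_n|\mathcal{E}^n)\le L.
\end{equation}
The binary entropy function is denoted by $h$.

\subsection{Independent Packets}
If every $\alpha_{l,i}$ is $\frac12$, a missed packet is uniform and independent of all the others, so adding it makes the key uniform to Eve \cite{Hua1}. The aim below is to find bits with this property inside a Markov chain.

\subsection{Dependent Packets}
Let $r_{l,i}\doteq 2\min(\alpha_{l,i},1-\alpha_{l,i})\le 1$. The hypotheses printed in \cite{Hua2}, namely $0<\alpha_{l,i}<1$ and $0<\mu_i\le1$, say that every $r_{l,i}$ and every $\mu_i$ is positive.

\subsubsection{Asymptotic Analysis}
\begin{Theorem}\label{thm:main}
For every $n$,
\begin{equation}\label{eq:bound}
 \epsilon_n^{(L)}\ge L-\sum_{l=1}^L\exp\left(-\frac12\sum_{i=2}^{n-1}\mu_i r_{l,i-1}r_{l,i}\right).
\end{equation}
Hence $\lim_{n\to\infty}\epsilon_n^{(L)}=L$ whenever
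\begin{equation}\label{eq:cond}
 \sum_{i=2}^{\infty}\mu_i r_{l,i-1}r_{l,i}=\infty\quad\text{for every } l.
\end{equation}
\end{Theorem}

\begin{IEEEproof}
Generate step $i$ of row $l$ as follows, with all choices independent. With probability $r_{l,i}$, \emph{reset}: let $X_{l,i+1}$ be a fresh fair bit. Otherwise make the likelier of the two moves, copy or complement. The less likely move then has probability $r_{l,i}/2$, as the model requires.

Call $X_{l,i}$, $1<i<n$, a \emph{pad} if packet $i$ is missed and the steps into and out of $X_{l,i}$ are both resets. Let $\mathcal{P}$ be the pattern of resets and misses, and let $N$ be the number of rows containing a pad. Given $\mathcal{P}$, a pad is a fresh fair bit that Eve does not see and on which no other packet bit depends. Take the first pad in each of the $N$ rows, and fix all other initial and fresh bits. This fixes $\mathcal{E}^n$, while the $N$ corresponding key bits, each a pad plus a constant, remain jointly uniform. So
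\begin{equation}\label{eq:pad}
 \epsilon_n^{(L)}\ge\mathbb{H}(\mathcal{K}_n|\mathcal{E}^n,\mathcal{P})\ge\mathbb{E}\{N\}.
\end{equation}

The bit $X_{l,i}$ is a pad with probability $p_{l,i}\doteq\mu_i r_{l,i-1}r_{l,i}$. For indices $i$ of equal parity, these events involve disjoint steps and packets, and so are independent. One parity carries at least half of $\sum_{i=2}^{n-1}p_{l,i}$. Since $1-p\le e^{-p}$, row $l$ has no pad with probability at most $\exp(-\frac12\sum_{i=2}^{n-1}p_{l,i})$. With \eqref{eq:pad}, this gives \eqref{eq:bound}.
\end{IEEEproof}

\subsubsection{Discussion}
Suppose the hypotheses of \cite{Hua2} hold uniformly, i.e., $\mu_i\ge\mu>0$ and $r_{l,i}\ge r>0$. This includes all time-invariant parameters allowed there. Then the convergence is exponential:
\begin{equation}
 0\le L-\epsilon_n^{(L)}\le Le^{-\mu r^2(n-2)/2}.
\end{equation}

Read literally, with no control on the decay of $\mu_i$ or $r_{l,i}$, the statement in \cite{Hua2} is false. Either kind of decay can break it.
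\begin{itemize}
\item Eve knows the key if she intercepts everything, so
\begin{equation}\label{eq:upper}
 \epsilon_n^{(L)}\le L\Big(1-\prod_{i=1}^n(1-\mu_i)\Big).
\end{equation}
For $\mu_i=2^{-i-1}$, this is at most $L/2$ for all $n$, whatever the $\alpha_{l,i}$ are.
\item Let $\mu_i=1$ and $\alpha_{l,i}=1-2^{-i-2}$. Each row is constant with probability at least $\frac34$, and its key bit is then zero for even $n$. Thus $\epsilon_n^{(L)}\le Lh(\frac14)<0.82L$ for all even $n$.
\end{itemize}

If the $\alpha_{l,i}$ are bounded away from $0$ and $1$, then \eqref{eq:cond} is just $\sum_i\mu_i=\infty$. If also every $\mu_i<1$, this condition is necessary, because $\sum_i\mu_i<\infty$ keeps the product in \eqref{eq:upper} bounded away from zero.

\subsection{Packets with Arbitrary Parameters}
This subsection is not needed for Theorem~\ref{thm:main}. It characterizes all parameter sequences, however degenerate, for which the conclusion of \cite{Hua2} is true.

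Fix $n$. Put $\theta_{l,i}\doteq1-r_{l,i}=|2\alpha_{l,i}-1|$ for $0<i<n$, and $\theta_{l,0}=\theta_{l,n}=0$. Cut $\{0,\cdots,n\}$ into consecutive blocks, starting a new block at each intercepted index. Define
\begin{equation}\label{eq:A}
 A_{l,n}\doteq\mathbb{E}\Bigg\{\prod_{B}\max\Bigg(\prod_{\substack{i\in B\\ i\text{ even}}}\theta_{l,i},\prod_{\substack{i\in B\\ i\text{ odd}}}\theta_{l,i}\Bigg)\Bigg\},
\end{equation}
where $B$ runs over the blocks, the expectation is over the misses, and an empty product is one.

\begin{Theorem}\label{thm:exact}
For any $\alpha_{l,i},\mu_i\in[0,1]$,
\begin{equation}\label{eq:sandwich}
 \sum_{l=1}^L(1-A_{l,n})\le\epsilon_n^{(L)}\le\sum_{l=1}^Lh\left(\frac{1-A_{l,n}}{2}\right).
\end{equation}
Hence $\epsilon_n^{(L)}\to L$ if and only if $A_{l,n}\to0$ for every $l$.
\end{Theorem}

\begin{IEEEproof}
Condition on the misses, which Eve knows. The rows are independent, so their equivocations add. Consider one row and drop $l$. Extend $X_1,\cdots,X_n$ by $X_0=0$ and by a dummy independent fair bit $X_{n+1}$. Showing both to Eve changes nothing. The increments $Z_i\doteq X_i\oplus X_{i+1}$, $0\le i\le n$, are independent, and $|\mathbb{E}\{(-1)^{Z_i}\}|=\theta_i$.

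Let $U_B$ and $V_B$ be the XORs of the even-indexed and the odd-indexed increments in block $B$. Eve's observation is equivalent to the list of all $S_B\doteq U_B\oplus V_B$. The key bit $K_n=Z_{n-1}\oplus Z_{n-3}\oplus\cdots$ equals $\bigoplus_BU_B$ or $\bigoplus_BV_B$, and these differ by a bit she knows. As the blocks are independent, the bias of the key bit is
\begin{equation}
 b\doteq\big|\mathbb{E}\{(-1)^{K_n}|\mathcal{E}^n\}\big|=\prod_B\big|\mathbb{E}\{(-1)^{U_B}|S_B\}\big|,
\end{equation}
and the factors are independent. Put $u=\mathbb{E}\{(-1)^{U_B}\}$ and $v=\mathbb{E}\{(-1)^{V_B}\}$. For $s=0,1$,
\begin{equation}
 \mathbb{E}\{(-1)^{U_B}\mathbf{1}_{\{S_B=s\}}\}=\tfrac12\big(u+(-1)^sv\big).
\end{equation}
So the factor for $B$ has mean $\frac12(|u+v|+|u-v|)=\max(|u|,|v|)$. Averaging over the misses gives $\mathbb{E}\{b\}=A_n$.

The equivocation of the row is $\mathbb{E}\{h(\frac{1-b}{2})\}$. The bound $h(p)\ge2p$ on $[0,\frac12]$ and Jensen's inequality give the two sides of \eqref{eq:sandwich}. The last claim follows because $h$ increases strictly to one on $[0,\frac12]$.
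\end{IEEEproof}

For example, if packet $i$ is missed, then $i-1$ and $i$ lie in the same block. This pair contributes a factor of at most $1-\min(r_{l,i-1},r_{l,i})$ to each inner product in \eqref{eq:A}, for $1<i<n$. The pairs are disjoint for indices $i$ of equal parity. Choosing the better parity as before gives
\begin{equation}
 A_{l,n}\le\exp\left(-\frac12\sum_{i=2}^{n-1}\mu_i\min(r_{l,i-1},r_{l,i})\right).
\end{equation}
So the product $r_{l,i-1}r_{l,i}$ in \eqref{eq:cond} may be replaced by the minimum. This admits further cases, such as $\mu_i=\mu>0$ with $\alpha_{l,i}=i/(i+1)$.

\section{Comparison with the Earlier Proof}\label{sec:comparison}
The argument in \cite{Hua2} first reduces the problem to one row by the chain rule. It then expands the posterior probability of even parity over all subsets of packets. This yields the bias $\prod_i(1-2\beta_i)$, where $\beta_i$ is the posterior probability that the $i$th bit is one. Finally, it separates typical from atypical observations and passes to the limit. The proof of Theorem~\ref{thm:main} differs in the following ways.
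\begin{itemize}
\item It computes no posterior probability and no bias, and it needs no typical set. It treats all $L$ bits together, and what remains is the probability that one of several independent events occurs.
\item It does not need the bits to be independent given $\mathcal{E}^n$. The product formula above, known as the piling-up lemma \cite{Matsui}, relies on that independence, which can fail when adjacent packets are missed. If $n=2$ and both are missed, the formula gives bias zero, whereas $K_{l,2}=0$ with probability $\alpha_{l,1}$. (Theorem~\ref{thm:exact} also multiplies biases, but over independent blocks.) One could repair the step by showing Eve every second packet, at the cost of keeping the bias calculation and adding bounds on the $\beta_i$.
\item It gives the bound \eqref{eq:bound} for each finite $n$, which tells users how many packets suffice for a prescribed equivocation.
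\end{itemize}

\section{Conclusion}
Under the divergence condition \eqref{eq:cond}, the AAA key from Markov packets becomes perfectly secret for the same reason as the key from independent packets: with probability tending to one, every row contains a one-time pad. The condition holds whenever the hypotheses of \cite{Hua2} hold uniformly in time. It cannot be replaced by positivity alone, and Theorem~\ref{thm:exact} gives the exact range of parameters for which the limit is $L$.

\end{document}
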